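# Meeting Once Is Enough: Strategy-Proof Swap Dynamics in Single-Peaked Housing Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether two agents ever need to meet twice in a housing market with strict single-peaked preferences. We assume that the axis is known and that agents are numbered along it by their initial resources. Call a round-robin *nested* if two agents meet only after both have met everyone numbered between them. We prove that one round of any nested round-robin reaches a Pareto-optimal allocation, namely that of Crawler. Moreover, when the others are sincere, no agent gains by refusing good swaps or accepting bad ones. We then prove two converses. First, take any deterministic procedure that proposes trading cycles of any length and observes only which proposals succeed. If it is Pareto-optimal and strategy-proof on the single-peaked domain, then sincere agents only ever perform swaps, and the procedure computes Crawler. Second, on a domain where every resource can be ranked first, a round-robin is always Pareto-optimal after one round if and only if, for some axis, the domain is single-peaked and the round-robin is nested.

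## 1 Introduction

In a housing market, each agent owns one indivisible resource and must end up with exactly one (Shapley and Scarf, 1974). A simple way to run such a market is to let agents meet in pairs and swap when both gain. Beynier, Maudet, Rey and Shams (2019) proved that, under single-peaked preferences, an allocation with no such swap left is Pareto-optimal. They also showed that suitable sequences of swaps lead to the outcomes of Top Trading Cycle (TTC) and of Crawler (Bade, 2019).

These swap dynamics have two apparent weaknesses. A failed meeting may have to be held again once either agent has traded. An agent may also profit from accepting a worse resource in order to trade it on. Beynier et al. show that every Pareto-optimal swap dynamic guided only by the agents' names and the history of proposals can be manipulated.

We ask whether the meetings can be arranged so that none is ever repeated. They can, provided that the schedule takes the axis and the initial allocation into account. Removing the first weakness in this way also removes the second.

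**Contributions.** Number the agents along the axis according to their initial resources. Suppose that neighbours meet first, then agents whose numbers differ by two, and so on. We prove that one round of this schedule, or of any other nested schedule, returns the outcome of Crawler on every single-peaked profile (Theorem 1). The round has $\binom n2$ meetings, which is optimal in the worst case. An agent who knows all preferences and answers arbitrarily cannot improve on her sincere outcome, as long as the others are sincere (Theorem 2).

We next consider all deterministic dynamics that observe only the success or failure of their proposals. They may be adaptive and may propose cycles of any length. Among those that are Pareto-optimal on the single-peaked domain, the strategy-proof ones are exactly those that compute Crawler, and they all perform the same bilateral swaps (Theorem 3). Thus the restriction to swaps, usually motivated by simplicity, is here forced by incentives. A Pareto-optimal swap dynamic of this kind that never repeats a meeting must also compute Crawler (Proposition 2).

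Finally, we drop the assumption of single-peakedness. Among domains in which every resource can be ranked first, the single-peaked ones are exactly those on which one round of some round-robin always suffices (Theorem 4).

**Outline of the paper.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 introduces the swaps on which the analysis rests. Nested round-robins are studied in Section 5 and general dynamics in Section 6. Section 7 treats other domains, and Section 8 lists some limits of the results.

## 2 Related works

With unrestricted strict preferences, TTC is the only Pareto-optimal, individually rational and strategy-proof rule (Ma, 1994). On the single-peaked domain, Crawler also has these properties (Bade, 2019), as do the families of Liu (2018) and Huang and Tian (2024). Further conditions are therefore needed to single out Crawler. Tamura (2022) uses invariance under mutually beneficial swaps of adjacent endowments. Kurashita (2026) requires the truthful outcome to weakly Pareto-dominate every Nash equilibrium outcome. Theorem 3 instead restricts how the rule is carried out, namely by proposals that agents accept or refuse.

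It is known that Crawler can be broken into swaps. Beynier et al. (2019, Proposition 6) give a decomposition, which we reuse. According to Kurashita (2026), the iterative swaps algorithm of Schummer and Serizawa (2019) also yields the same allocations as Crawler. Proposition 1 below is a variant of these facts and of the invariance results of Tamura (2022) and Tamura and Hosseini (2022). We use it only as a tool. The point of Theorem 1 is that one list of meetings, fixed before anything is known about the profile, finds the right swaps.

The closest work is that of Beynier et al. (2019), from whom we take history-based dynamics, round-robins, and manipulation by arbitrary answers. Their heuristic RRP, read as listing pairs by increasing difference of indices, is nested once the agents are numbered along the axis. Theorem 2 is consistent with their impossibility result, whose proof chooses the initial allocation after the first pair has been selected. Their maximality theorem, like that of Kurashita (2026), concerns domains containing all single-peaked orders for some axis. Theorem 4 needs no such containment.

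## 3 Preliminaries

### 3.1 The model

There are agents $a_1,\dots,a_n$ and resources $1,\dots,n$. Agent $a_i$ initially holds resource $i$ and has a strict linear order $\succ_i$ over the resources. Her first choice is her *top*. An allocation is *Pareto-optimal* if no other allocation is at least as good for every agent.

Except in Section 7, the axis is $1<\dots<n$ and the domain consists of all orders that are single-peaked on it. We use two standard equivalent definitions of such an order:

- whenever $p<c<q$, resource $c$ is not the worst of the three;
- for every $k$, the $k$ best resources form an interval.

An agent *wants* a resource if she prefers it to the one she currently holds. The first definition gives the following.

**Observation 1.** *An agent who holds $p$ and wants $q$ also wants every resource strictly between $p$ and $q$. She wants nothing on the other side of $p$.*

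An agent is *idle* if she holds her top. She *aims at* $q$ if $q$ is her top and she wants exactly $q$ and the resources strictly between her own and $q$.

### 3.2 Dynamics and their properties

A *deal* is a cyclic exchange among two or more agents, and a *swap* is a deal between two. A proposed deal *succeeds*, and is carried out, if all its members accept it. A *sincere* agent accepts exactly when she wants the resource offered. The set of resources she wants can therefore only shrink. A swap is *improving* if each of its agents wants the other's resource.

**Definition 1.** A *history-based dynamic* is a deterministic map from the list of past proposals, each marked as a success or a failure, to either a new proposal or the decision to stop. It must stop whenever all agents are sincere.

Such a dynamic may be designed for the given axis and initial allocation. It sees neither the preferences nor who refused a deal. Its outcome on a profile is the final allocation of the *sincere run*, in which all agents are sincere. The dynamic is:

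- *Pareto-optimal* if this outcome always is;
- *strategy-proof* if, when the others are sincere, no agent ever gains by answering according to another order of the domain;
- *deviation-proof* if, when the others are sincere, no agent ever gains by answering in any way whatsoever.

Deviation-proofness implies strategy-proofness. It is the property that Beynier et al. call strategy-proofness of a swap dynamic.

A *round-robin* is an ordering of the $\binom n2$ pairs of agents. In a *round*, the pairs meet in this order and a swap is proposed at each meeting. The *repeated* round-robin goes on until a whole round passes without a swap. It is Pareto-optimal, because a single-peaked profile has no Pareto-dominated allocation without an improving swap (Beynier et al., 2019, Theorem 1).

### 3.3 Crawler

At each step, Crawler selects the leftmost remaining agent whose favourite remaining resource is not to the right of her current one. She leaves with that resource. If she has moved to reach it, the remaining agents she has passed, including its former holder, each shift to the next remaining resource on their right. Every agent leaves with her favourite among the resources still present, so the outcome is Pareto-optimal.

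## 4 Uncontested swaps

**Definition 2.** An improving swap of resources $p<q$ is *contested* if the holder of some resource strictly between them wants $p$ or $q$. Otherwise it is *uncontested*.

**Example 1.** Let $a_1$ and $a_2$ have the order $3\succ2\succ1$, and let $a_3$ have the reverse order. The swap between $a_1$ and $a_3$ is improving, but $a_2$ contests it. TTC performs this swap and returns $\langle3,2,1\rangle$. If $a_3$ instead swaps with $a_2$ and then with $a_1$, both swaps are uncontested. The result is $\langle2,3,1\rangle$, the outcome of Crawler.

Call a set of agents *closed* if its members want only resources held by members. By Observation 1, an improving swap is uncontested exactly when the agents located strictly between its two resources form a closed set. In any deal involving both members and non-members, some member receives a non-member's resource. This gives the following.

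**Observation 2.** *A closed set of sincere agents never again trades with outsiders. It keeps the same set of resources and remains closed.*

**Proposition 1.** *For a single-peaked profile, all maximal sequences of uncontested swaps from the initial allocation consist of the same swaps and end at the outcome of Crawler.*

*Proof.* Two distinct uncontested swaps available at the same allocation share no agent. Otherwise, by Observation 1, the two partners of the shared agent would lie on the same side of her, and the nearer would contest the swap with the farther. By Observation 2, each of the two swaps therefore remains uncontested after the other.

We now apply the usual diamond argument (Newman, 1942), by induction on the length of the longest sequence from a given allocation. Suppose that two maximal sequences start with swaps $s$ and $t$. If $s=t$, apply the induction hypothesis. Otherwise $st$ and $ts$ are both valid and reach the same allocation, so they have a common maximal continuation. The induction hypothesis, applied after $s$ and after $t$, shows that all four sequences have the same swaps and the same end.

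It remains to obtain Crawler from one such sequence. In each step, let the selected agent swap with her nearest remaining neighbour on the left until she reaches her favourite remaining resource. Both agents move towards their favourite remaining resources without passing them, so each swap is improving. Any agent located between them has already left and wants no remaining resource, so each swap is uncontested. The final allocation is Pareto-optimal, so the sequence is maximal. ∎

## 5 Properties of nested round-robins

**Definition 3.** A round-robin is *nested* if, whenever $i<k<j$, both $\{a_i,a_k\}$ and $\{a_k,a_j\}$ come before $\{a_i,a_j\}$.

One example lists the pairs by increasing $j-i$. Another resembles insertion sort: for $j=2,\dots,n$, agent $a_j$ meets $a_{j-1},\dots,a_1$ in turn. Reversing both the axis and the numbering preserves nestedness, which justifies the appeals to symmetry in this section and the next.

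### 5.1 Pareto-optimality in one round

**Theorem 1.** *Consider the sincere run of one round of a nested round-robin on a single-peaked profile. At all times:*

*(A) every swap performed so far was uncontested;*

*(B) no two agents who have already met have an improving swap.*

*In particular, the round ends at the outcome of Crawler.*

*Proof.* Call two agents *linked* if no closed set contains exactly one of them. This is an equivalence relation, and two agents with an improving swap are linked. By Observation 2, agents who are linked now were linked at all earlier times. We first derive two facts that hold as long as (A) does.

*Fact 1. If $a_i$ and $a_j$ are linked and $i<j$, then $a_i$ is located to the right of $a_j$ if and only if they have swapped with each other. In every swap, the agent with the smaller index moves right.*

A swap reverses the relative order of its two agents, and their order relative to the agents between them. The latter form a closed set, so they are never again linked to either of the two. Hence the order of two linked agents can have changed only at their own meeting. Just before a swap, its two agents are linked and have not met, which gives the second assertion.

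*Fact 2. An agent who has ever moved left wants no resource on her right that is held by an agent linked to her. The symmetric statement holds too.*

Suppose that she has just moved from $q$ to $p<q$. She does not want $q$, nor anything beyond it by Observation 1. The resources strictly between $p$ and $q$ belong to a closed set that excludes her. The assertion thus holds while she stays at $p$. Her next swap, if any, is then leftward again, and the argument repeats.

*Step 1: (A) implies (B).* Suppose that $a_i$ and $a_j$, with $i<j$, have met and now have an improving swap. If they swapped when they met, then $a_j$ moved left and now wants a resource on her right, contrary to Fact 2. So their meeting failed. By Fact 1, $a_i$ has always been to the left of $a_j$. By Fact 2, $a_i$ has never moved left and $a_j$ has never moved right.

By symmetry, assume that $a_i$ refused at their meeting. She wants the present resource of $a_j$, so $a_j$ has traded since. Let $a_k$ be the first agent with whom $a_j$ swapped after that meeting. Then $k<j$ because $a_j$ moved left, and $k\ne i$ because pairs meet once. The agents numbered strictly between $i$ and $j$ all met $a_j$ before $a_i$ did. Hence $k<i$.

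Just before this swap, $a_k$, $a_i$ and $a_j$ were linked. Since the swap was uncontested, $a_i$ was not between the other two. She was therefore to the left of $a_k$. By Fact 1 she had swapped with $a_k$ and moved left, a contradiction.

*Step 2: if (A) and (B) hold before a successful meeting, then its swap is uncontested.* Let $a_i$ and $a_j$ meet, with $i<j$. By Fact 1, $a_i$ is on the left. Suppose that some $a_k$ located between them contests the swap. By symmetry, assume that she wants the resource of $a_j$. By Observation 1, $a_k$ and $a_j$ have an improving swap, so all three agents are linked.

- If $i<k<j$, then $a_k$ and $a_j$ have already met, contrary to (B).
- If $k<i$, then $a_i$ has moved left, by Fact 1.
- If $k>j$, then $a_k$ has moved left, by Fact 1.

In the last two cases, an agent who has moved left wants the resource of $a_j$ on her right, contrary to Fact 2.

The two steps prove (A) and (B) by induction on the meetings. At the end of the round, (B) says that no improving swap remains, so Proposition 1 applies. ∎

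No Pareto-optimal history-based dynamic can guarantee fewer than $\binom n2$ proposals. This is the coverage argument of Beynier et al. (2019, Observation 2). If some pair is never proposed when everyone is idle, then it is also missed when its two agents aim at each other's resources and everyone else is idle.

The numbering of the agents matters. Given any round-robin, choose an agent and place her on resource $1$, aiming at $n$. Place her partners on $n,n-1,\dots,2$ in the order in which she meets them, each aiming at the resource immediately to the left. She then advances once per round, and $n-1$ rounds are needed.

### 5.2 Deviation-proofness

Crawler is strategy-proof, but this only rules out deviations that imitate a single-peaked order. An agent could also take a resource from her left in order to offer it to someone on her right. Once she does so, the invariants of Theorem 1 need no longer hold.

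**Theorem 2.** *On the single-peaked domain, one round of a nested round-robin is deviation-proof. This remains true if the round is followed by arbitrary further proposals.*

*Proof.* Fix an agent $a_m$ and the preferences of the others. We find a set $V$ containing every resource she can ever hold, and show that sincerity gives her the best element of $V$.

Let $G$ be the sincere run of the round when $a_m$ has the order $n\succ n-1\succ\dots\succ1$. In $G$ she successively holds $m=f_0<f_1<\dots<f_s$. At a time when she holds $f_t$ in $G$, call the resources $1,\dots,m,f_1,\dots,f_t$ *touched*. Call an agent *touched* if she holds a touched resource in $G$.

Let $G'$ be any run in which all agents except possibly $a_m$ are sincere. We claim that after every meeting:

(i) each untouched resource has the same holder in $G$ and $G'$;

(ii) the touched agents are $a_1,\dots,a_m$ and those who have swapped with $a_m$ in $G$.

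Both statements hold initially. Assume that they hold before some meeting. Then in both runs the touched agents hold touched resources, all of which are at most $f_t$.

A meeting of two untouched agents has the same result in both runs. A meeting of two touched agents affects no untouched resource, and does not move $a_m$ in $G$. So consider a meeting between a touched agent $a_i$ and an untouched agent $a_j$ who holds $q$. By (ii), $j>m$.

*Case 1: $q<f_t$.* Then $f_{k-1}<q<f_k$ for some $k\le t$. The swap of $f_{k-1}$ and $f_k$ in $G$ was uncontested, so the holders of the resources in this gap form a closed set. Hence $a_j$ wants no touched resource and refuses in both runs.

*Case 2: $q>f_t$ and $a_j$ does not want $f_t$.* By Observation 1 she wants no touched resource, and again refuses in both runs.

*Case 3: $q>f_t$ and $a_j$ wants $f_t$.* Then $a_m$ and $a_j$ have an improving swap in $G$, so by (B) they have not met before. Nestedness gives $i\ge m$.

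If $i>m$, then by (ii) agent $a_i$ gave some $f_k$ to $a_m$ in exchange for $f_{k-1}$ in $G$. Since $f_{k-1}\succ_i f_k$ and $f_{k-1}<f_k<q$, we have $f_k\succ_i q$. Just before that exchange $f_k$ was untouched, so $a_i$ held it in $G'$ as well. Being sincere, she refuses $q$ in both runs.

If $i=m$, the swap succeeds in $G$, and both $q=f_{t+1}$ and $a_j$ become touched. Whatever happens in $G'$, no resource that remains untouched changes hands. This proves the claim.

At the end of the round the untouched agents form a closed set. Those in a gap want only resources of that gap. Those to the right of $f_s$ do not want $f_s$, since $G$ ends with no improving swap, and so they want nothing to its left either. By (i), this set is also closed in $G'$. The claim and Observation 2 now show that $a_m$ never holds a resource greater than $m$ other than $f_1,\dots,f_s$, during the round or afterwards.

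The symmetric argument gives resources $g_1,\dots,g_{s'}$ smaller than $m$. Thus $a_m$ only ever holds elements of
$$V=\{g_{s'},\dots,g_1,m,f_1,\dots,f_s\}.$$

Let $v$ be her true favourite in $V$. If $v=m$, she holds it from the start. Otherwise, by symmetry, let $v=f_k$. Single-peakedness gives $f_k\succ_m\dots\succ_m f_0$. While she holds $f_t$ with $t<k$, she wants $f_{t+1}$, and hence nothing on her left. She therefore accepts the swap that succeeds next for her in $G$, and accepts nothing that she refuses in $G$. So the sincere run coincides with $G$ until she obtains $v$. A sincere agent never becomes worse off, which completes the proof. ∎

## 6 Strategy-proof dynamics compute Crawler

We now allow adaptive proposals and deals of any length. The key point is that a history cannot reveal how an agent ranks the resources that she still wants, or that she wants any at all.

**Lemma 1.** *Suppose that a sincere run has produced the history $h$. For each agent $a_i$, let $I_i$ be the interval consisting of her current resource and those she wants. Re-rank each $I_i$ in any single-peaked way, keeping the other resources below it in their original order. The new profile is single-peaked, and its sincere run also begins with $h$.*

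*Proof.* In each new order, the $k$ best resources still form an interval for every $k$. We follow $h$ one proposal at a time. The resources that $a_i$ held before her current one lie outside $I_i$, so her answers while holding them are unchanged. In particular, every successful deal still succeeds. While holding her current resource she wants no more than before. So every refusal is still a refusal, and every failed deal still fails. ∎

Lemma 1 lets us make any agent idle, or make her aim at any resource she wants. We need one more re-ranking. Suppose that an agent holds $p$ and wants $r$, and that $t$ lies strictly between them. Rank the resources strictly between $p$ and $r$ first, in a single-peaked way with top $t$. Then rank $r$, then $p$, then the rest of her interval. We say that she *has top $t$ and settles for $r$*.

**Theorem 3.** *Let $M$ be a history-based dynamic, with deals of any length, that is Pareto-optimal on the single-peaked domain. The following are equivalent:*

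*(a) $M$ is strategy-proof;*

*(b) in every sincere run, every successful deal is an uncontested swap;*

*(c) $M$ returns the outcome of Crawler on every profile.*

*Proof.* Proposition 1 shows that (b) implies (c). Crawler is strategy-proof, by Bade (2019) or by Theorems 1 and 2, so (c) implies (a). Assume (a), and suppose that a deal $\mu$ succeeds after the history $h$ in some sincere run. All profiles below are obtained from Lemma 1, so their runs begin with $h$ followed by the proposal $\mu$.

*Step 1: $\mu$ is a swap.* Suppose that $\mu$ has at least three members. Let $p$ be its leftmost resource, held by $A$, and let $b$ be the resource that $A$ receives. Let $B$ be the agent who receives $p$, and let $e$ be her resource before the deal. Then $b\ne e$. Make every non-member idle and let every member aim at the resource she receives in $\mu$, with one exception that depends on the case.

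If $p<e<b$, let $A$ have top $e$ and settle for $b$. The deal $\mu$ succeeds and leaves everyone else idle, so $A$ ends with $b$. Suppose instead that she pretends to aim at $e$. If she kept $p$ to the end, then $B$ would end with a resource in $(p,e]$ and would still want $p$. The two would have an improving swap under the reported profile, contrary to Pareto-optimality. Hence $A$ ends with a resource in $(p,e]$, which she truly prefers to $b$.

If $p<b<e$, let $B$ have top $b$ and settle for $p$. Again $\mu$ succeeds and leaves everyone else idle, so $B$ ends with $p$. Suppose instead that she pretends to aim at $b$. Now nobody wants $p$, so $A$ keeps it. The reported tops of the other agents are distinct and differ from $p$. By Pareto-optimality they all receive their tops, and $B$ obtains $b$.

Both cases contradict (a). Thus only swaps succeed, in every sincere run of $M$.

*Step 2: $\mu$ is uncontested.* Let $\mu$ be a swap between $A$, who holds $p$, and $B$, who holds $q$. Suppose that an agent $C$ holds a resource $c$ strictly between them and, by symmetry, wants $p$. Let $A$ have top $c$ and settle for $q$. Let $B$ aim at $c$, let $C$ aim at $p$, and make everyone else idle.

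Only $A$ wants $q$, so the first swap of $B$ would have to be with $A$. Of the resources $p$ and $c$, agent $B$ wants only $c$, which $A$ would never give up. Hence $B$ keeps $q$.

Suppose instead that $B$ pretends to have top $c$ and to settle for $p$. Then $\mu$ succeeds. Nobody wants $q$ any more, so $A$ keeps it. Agents $B$ and $C$ now hold each other's tops, and Pareto-optimality gives $c$ to $B$. This contradicts (a). ∎

For $n\ge3$, TTC is Pareto-optimal and strategy-proof but differs from Crawler (Example 1, with any further agents idle). So no history-based dynamic computes TTC, although each of its outcomes is reachable by swaps.

Avoiding repeated meetings forces the same behaviour as strategy-proofness.

**Proposition 2.** *Let $M$ be a history-based dynamic that proposes only swaps and is Pareto-optimal on the single-peaked domain. If no sincere run contains two meetings of the same pair, then $M$ satisfies (a), (b) and (c) of Theorem 3.*

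*Proof.* Suppose that a contested swap succeeds, with $A,B,C,p,c,q$ as in Step 2 above. By Lemma 1, let $A$ aim at $q$, let $B$ aim at $c$, let $C$ aim at $p$, and make everyone else idle. The meeting of $A$ and $B$ now fails. All tops are distinct, so $B$ must eventually give up $q$. Only $A$ wants it, so the two meet again. This contradiction proves (b). ∎

For round-robins, all the properties considered so far coincide.

**Corollary 1.** *On the single-peaked domain, the following are equivalent for a round-robin:*

1. *it is nested;*
2. *one round always ends at a Pareto-optimal allocation;*
3. *its repeated version is deviation-proof;*
4. *its repeated version is strategy-proof;*
5. *its repeated version computes Crawler.*

*Proof.* By Theorems 1 and 2, the first property implies the others. If it fails, then by symmetry $\{a_i,a_j\}$ precedes $\{a_i,a_k\}$ for some $i<k<j$. Let $a_i$ aim at $j$, let $a_j$ and $a_k$ aim at $i$, and make everyone else idle. Only these two pairs have an improving swap, so the first swap performed is the contested one between $a_i$ and $a_j$. Theorem 3 and Proposition 2 then rule out the other four properties. ∎

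Strategy-proofness has a cost in the number of trades.

**Corollary 2.** *Every history-based dynamic that is Pareto-optimal and strategy-proof on the single-peaked domain performs exactly $\lfloor n^2/4\rfloor$ swaps in the worst case.*

*Proof.* By Theorem 3 and Proposition 1, it performs the same swaps as a nested round-robin. There each agent moves in only one direction (Fact 2) and each pair swaps at most once, which gives the upper bound. For the lower bound, give top $n$ to the first $\lfloor n/2\rfloor$ agents and top $1$ to the others. The two groups cross by $\lfloor n/2\rfloor\lceil n/2\rceil$ swaps of adjacent resources, all of them uncontested. ∎

## 7 A characterization of single-peaked domains

We no longer assume an axis. Resources are now mere labels, and $a_x$ still denotes the initial holder of $x$. A domain is *minimally rich* if every resource is the top of one of its orders. A round-robin is nested *with respect to an axis* $\lhd$ if Definition 3 holds with $\lhd$ in place of $<$.

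**Theorem 4.** *Let $D$ be a minimally rich domain. One round of a round-robin ends at a Pareto-optimal allocation for every profile over $D$ if and only if there is an axis with respect to which $D$ is single-peaked and the round-robin is nested.*

*Proof.* Sufficiency is Theorem 1. For necessity, minimal richness lets us restrict the market to any set of agents and their resources by making everyone else idle. If the agents of the restricted market have distinct favourites in it, the round must give each her favourite.

For three resources $p,c,q$, call $c$ their *middle* if $\{a_p,a_q\}$ is the last of the three corresponding pairs to meet.

*Step 1: no order of $D$ ranks the middle of a triple last within that triple.* Suppose that $c$ is the middle and that some order has $q\succ p\succ c$. Give this order to $a_p$, give top $c$ to $a_q$, and give top $p$ to $a_c$.

Agent $a_c$ must obtain $p$. Both her meetings precede $\{a_p,a_q\}$, so she must obtain it directly from $a_p$, who accepts only $q$. She must therefore have taken $q$ from $a_q$ earlier. It follows that $\{a_c,a_q\}$ precedes $\{a_c,a_p\}$, and that her order has $p\succ q\succ c$. Applying the same argument to this last order, with $p$ and $q$ exchanged, shows that $\{a_c,a_p\}$ precedes $\{a_c,a_q\}$. This is a contradiction.

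*Step 2: the middles come from an axis.* Let $x$ be the worst resource in some order of $D$. By Step 1, $x$ is never a middle. Take an order of $D$ with top $x$, and let $\lhd$ list the resources from best to worst in that order. By Step 1, whenever $x\lhd c\lhd y$, the middle of these three is $c$.

Now let $x\lhd c\lhd y\lhd z$. By Step 1, the middle of $\{c,y,z\}$ is not $z$. Suppose that it is $c$. Then, among these four resources, $c$ is the middle of every triple containing it, and $y$ is the middle of $\{x,y,z\}$. This description is symmetric in $x$ and $z$, and we use nothing else about them.

Take an order of $D$ with top $c$. By Step 1 it ranks $y$ above $x$ or above $z$, say above $z$. In the market on these four resources, give this order to $a_y$. Give top $x$ to $a_c$, top $z$ to $a_x$, and top $y$ to $a_z$. By Step 1, agent $a_c$ wants only $x$, and agent $a_x$ prefers $c$ to both $x$ and $y$.

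Agent $a_x$ meets $a_c$ before she meets $a_y$ or $a_z$. At that meeting both still hold their initial resources, and they swap. Hence $a_x$ never holds $y$. On the other hand, only $a_x$ wants $z$. So $a_z$ cannot trade before she meets $a_x$, and this is the last of her three meetings. She therefore does not obtain $y$, a contradiction.

Thus the middle of every triple is its middle on $\lhd$. By the definition of middles the round-robin is nested, and by Step 1 the domain is single-peaked. ∎

Some richness assumption is needed. If $D$ contains a single order, every allocation is Pareto-optimal and every round-robin succeeds.

## 8 Conclusion

In a single-peaked housing market with a known axis, it suffices to let each pair of agents meet once, inner pairs first. No single agent can manipulate this procedure when the others are sincere. Every other Pareto-optimal and strategy-proof history-based dynamic makes the same trades.

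Theorem 2 does not extend to coalitions. Let five agents aim at $2,5,1,5,1$ respectively, and take a nested round-robin that starts with $\{a_1,a_2\}$. In the sincere run, $a_2$ obtains $4$ and $a_5$ obtains $3$. If $a_2$ accepts resource $1$ and both then wait to meet each other, both obtain their tops.

Two questions remain open. Theorem 3 shows that performing only uncontested swaps is necessary for a Pareto-optimal dynamic to be deviation-proof, but we have proved sufficiency only for round-robins. We also do not know which rules become available when the dynamic observes who refused a deal.

## References

Bade S (2019) Matching with single-peaked preferences. *Journal of Economic Theory* 180:81–99.

Beynier A, Maudet N, Rey S, Shams P (2019) Swap dynamics in single-peaked housing markets. arXiv:1906.10250.

Huang Z, Tian G (2024) Matching within limited distance. Working paper.

Kurashita H (2026) Characterizing the crawler via truthful dominance. arXiv:2610.08096.

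Liu P (2018) A large class of strategy-proof exchange rules with single-peaked preferences. Working paper, Singapore Management University.

Ma J (1994) Strategy-proofness and the strict core in a market with indivisibilities. *International Journal of Game Theory* 23:75–83.

Newman MHA (1942) On theories with a combinatorial definition of "equivalence". *Annals of Mathematics* 43:223–243.

Schummer J, Serizawa S (2019) Work on the iterative swaps algorithm, as cited in Kurashita (2026).

Shapley L, Scarf H (1974) On cores and indivisibility. *Journal of Mathematical Economics* 1:23–37.

Tamura Y (2022) Object reallocation problems under single-peaked preferences: two characterizations of the crawler. *International Journal of Game Theory* 51.

Tamura Y, Hosseini H (2022) The crawler: three equivalence results for object (re)allocation problems when preferences are single-peaked. *Journal of Economic Theory* 203. arXiv:1912.06909.
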